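# Polar Secret-Key Generation Without the One-Time Pad

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar key-generation scheme of Chou, Bloch and Abbe encrypts part of its public message with a pre-shared seed, renews the seed along a chain of blocks, and achieves the rate $I(X;Y)-I(X;Z)$. We ask how much key remains when the same message is sent in the clear. The source is memoryless, with binary $X$, finite $Y$ and $Z$, and known statistics, and it need not be degraded. We show that the eavesdropper's residual entropy rate has a limit $\rho$, and that every key rate below $\rho$ is achieved by keeping a subset of the polarized bits of one block. No seed is used and the complexity is $O(N\log N)$. For any fixed $\beta<1/2$ and large $N$, the error probability and the leakage are at most $N2^{-N^\beta}$. We then show that $\rho$ can exceed both $I(X;Y)-I(X;Z)$ and zero, which answers a question of Sutter, Renes and Renner. If $X$ is uniform, Bob observes it with erasure probability $\eta$, and Eve observes it with crossover probability $p$, this happens exactly when $4p(1-p)<\eta<2\sqrt{p(1-p)}$.

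## I. Introduction

In the source model of secret-key generation [1], [2], Alice, Bob and Eve observe independent repetitions of a triple $(X,Y,Z)$. Alice and Bob talk over a public channel and must agree on a key that is nearly independent of everything Eve sees. Polar codes [3], [4] suggest a simple protocol for binary $X$. Alice applies the polar transform, publishes the bits that Bob cannot predict, and keeps some of the other bits as the key.

The obstacle is that some published bits are not uniform from Eve's point of view, so that they may reveal information about the key. For non-degraded sources, these bits can fill a constant fraction of the block. Chou, Bloch and Abbe [5] protect them with a one-time pad. The first pad is a pre-shared seed, and each block gives up an arbitrarily chosen part of its key to pad the next. When it is positive, the resulting rate is
$$\Delta\triangleq I(X;Y)-I(X;Z).$$
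It is argued in [5, Remark 2] that a scheme with one polarization layer needs the seed. The same obstacle appears for wiretap channels [6], where it has also been handled by chaining [7]–[9].

This paper studies the same public message with the pad removed. Let $\rho$ be Eve's entropy rate about Alice's observations once she has seen that message. Our contributions, for binary $X$ and known source statistics, are the following.

- Every key rate below $\rho$ is achieved with strong secrecy in one block and without a seed, by a suitable choice of key positions (Theorem 1). No key that Alice computes from her observations has a higher rate.
- We give single-letter conditions under which $\rho>\max(\Delta,0)$, and others under which $\rho=\max(\Delta,0)$ (Theorem 2). They are complementary when Bob's observation is of erasure type. Removing the pad can thus increase the key rate.
- If $H(X|Y)=H(X|Z)$ but the two observers' squared posterior biases have different laws, then at least one observer can share a key of positive rate with Alice against the other (Corollary 2).

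The closest work is that of Sutter, Renes and Renner [10]. Their seedless scheme reconciles many inner blocks separately and then performs privacy amplification with an outer polar transform. Its rate tends to $\rho$, and they ask in [10, Section V] whether this rate can exceed $\max(\Delta,0)$. Theorem 2 shows that it can. From [10] we also take the idea of polarizing conditionally on an inner public message. In their scheme the inner length must grow with the total length, it governs the error probability, and no efficient construction of the key positions is given. Here the message is the standard full-length one, and for a fixed gap to $\rho$ the inner length is constant. The new step is to control the public bits that straddle the inner blocks.

Misalignment of polarized sets was studied in [11], [12]. It limits successive cancellation decoding, but it does not determine what an unrestricted eavesdropper knows. For instance, polar codes designed for a binary symmetric channel are universal under maximum-likelihood decoding [13]. Corollary 1(c) recovers an entropy form of that fact.

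Section II sets up the notation and defines $\rho$. Section III describes and analyzes the coding scheme. Section IV compares $\rho$ with $\Delta$, and the appendices prove the auxiliary lemmas.

## II. Secret-Key Generation with an Unpadded Message

Entropies are in bits, $H_b$ is the binary entropy function, and $x^+\triangleq\max(x,0)$. For $N=2^n$, we identify positions with words in $\{0,1\}^n$, ordered lexicographically by $<$. We write $\preceq$ for the coordinatewise order and $|t|$ for the Hamming weight of $t$. A set of words is *decreasing* if it is closed downwards under $\preceq$.

Let $(X^{1:N},Y^{1:N},Z^{1:N})$ be i.i.d., with $X$ binary and $Y,Z$ finite. Set $G_N\triangleq\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ and $U\triangleq X^{1:N}G_N$, so that $U^i=\bigoplus_{a\succeq i}X^a$. For any side information $W$, let $H_i^W\triangleq H(U^i|U^{<i}W^{1:N})$. Fix $\beta\in(0,1/2)$, set $\delta_N\triangleq2^{-N^\beta}$, and define
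$$\mathcal H_{X|Y}\triangleq\{i:H_i^Y\ge\delta_N\},\qquad \mathcal V_{X|Z}\triangleq\{i:H_i^Z\ge1-\delta_N\}.$$
We write $\mathcal H^{(n)}$ for $\mathcal H_{X|Y}$ when the length matters. By [4], [14] and [5, Lemma 1],
$$|\mathcal H_{X|Y}|/N\to H(X|Y),\qquad |\mathcal V_{X|Z}|/N\to H(X|Z).\tag{1}$$

For a bit $X$ with side information $W$, define the squared posterior bias, its moments, and the Bhattacharyya parameter by
$$\sigma_W\triangleq\big(\mathbb E[(-1)^X|W]\big)^2,\qquad \mu_j(X|W)\triangleq\mathbb E[\sigma_W^j],\qquad \mathsf B(X|W)\triangleq\mathbb E\sqrt{1-\sigma_W}.$$
The Taylor series of $H_b$ gives
$$H(X|W)=1-\sum_{j\ge1}c_j\,\mu_j(X|W),\qquad c_j\triangleq\frac1{2j(2j-1)\ln2},\tag{2}$$
where $\sum_jc_j=1$ and $c_1>2/3$. Together with $H_b(p)\le2\sqrt{p(1-p)}$ and Jensen's inequality, this yields
$$1-\mu_1\le H\le\mathsf B\le\sqrt{1-\mu_1},\qquad \mu_1\le\tfrac32(1-H).\tag{3}$$

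Let $f_0(z)\triangleq2z-z^2$, $f_1(z)\triangleq z^2$, and $f_t\triangleq f_{t_m}\circ\dots\circ f_{t_1}$ for a word $t$ of length $m$. A polarization step with digit $0$ squares every $\mu_j$ and maps $\mathsf B$ to at most $f_0(\mathsf B)$. A step with digit $1$ squares $\mathsf B$ [4]. It also maps $1-\mu_1$ to at least $(1-\mu_1)^2$. Indeed, given the squared biases $\sigma,\sigma'$ of the two inputs, the new value of $1-\sigma$ has mean $(1-\sigma)(1-\sigma')/(1-\sigma\sigma')$, read as $0$ if $\sigma\sigma'=1$. Hence
$$f_t\big(1-\mu_1(X|W)\big)\le H_t^W\le f_t\big(\mathsf B(X|W)\big).\tag{4}$$

We will use the product structure of the transform. Let $N=LM$ with $L=2^\ell$ and $M=2^m$, and split a position as $(s,t)\in\{0,1\}^\ell\times\{0,1\}^m$. The *inner blocks* $T_b\triangleq(X^{(a,b)})_a\,G_L$, for $b\in\{0,1\}^m$, are independent copies of $T\triangleq X^{1:L}G_L$, and
$$U^{(s,t)}=\bigoplus_{b\succeq t}T_b^s.\tag{5}$$
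Thus $H^W_{(s,t)}$ is the entropy at position $t$ obtained by polarizing the bit $T^s$ with side information $(T^{<s},W^{1:L})$.

Throughout, Alice's public message is $F\triangleq U[\mathcal H_{X|Y}]$. Her key $K$ is a string of $|K|$ bits computed from $X^{1:N}$, and Bob forms an estimate $\widehat K$ from $(F,Y^{1:N})$. As in [5], the performance measures are
$$\mathbf P_e\triangleq\mathbb P[K\ne\widehat K],\qquad \mathbf L\triangleq I(K;FZ^{1:N}),\qquad \mathbf U\triangleq|K|-H(K).$$

**Definition 1.** Let $\rho_N\triangleq\frac1NH(X^{1:N}|FZ^{1:N})$. The *unpadded rate* is $\rho\triangleq\lim_{N\to\infty}\rho_N$.

**Lemma 1.** *The limit exists and does not depend on $\beta$.*

*Proof.* See Appendix A. ∎

## III. Achieving the Unpadded Rate in One Block

### A. Polar coding scheme

Fix a gap $\gamma>0$ and $\alpha\in(\beta,1/2)$, and set
$$\xi\triangleq\frac{\min(\gamma,1)}{20},\qquad \kappa\triangleq\frac{48}{\alpha-\beta},\qquad \ell_2\triangleq\lceil\xi^{-8}\rceil.$$
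For an integer $\ell_1$, let $\ell\triangleq\ell_1+\ell_2$, $L\triangleq2^\ell$, and
$$\varepsilon\triangleq2^{\ell_2}\sqrt{\delta_{2^{\ell_1}}},\qquad \tau\triangleq\frac{\xi^2}{L^2},\qquad z_0\triangleq\frac{\tau}{8L},\qquad z_1\triangleq1-12\xi.$$
Since $\varepsilon L^3\to0$ as $\ell_1\to\infty$, we can fix $\ell_1$ such that
$$\rho_{2^{\ell_1}}\ge\rho-\xi,\qquad \kappa\varepsilon\le z_0.\tag{6}$$
None of these constants depends on $N$. For $N=LM$ and $M=2^m$, define
$$\begin{aligned}
\mathcal P&\triangleq\mathcal H^{(\ell_1)}\times\{0,1\}^{\ell_2},\\
\mathcal S&\triangleq\{s\in\{0,1\}^\ell:H(T^s|T^{<s}\,T[\mathcal P]\,Z^{1:L})\ge1-\xi\},\\
\mathcal R&\triangleq\{t\in\{0,1\}^m:f_t(\varepsilon)\ge\delta_N\},\\
\mathcal T&\triangleq\{t\in\{0,1\}^m\setminus\mathcal R:f_t(z_1)\ge1-\delta_N,\ |t|\le(1-\alpha)m\},
\end{aligned}$$
and
$$\mathcal K\triangleq\mathcal S\times\mathcal T,\qquad \mathcal F\triangleq\big(\mathcal P\times\{0,1\}^m\big)\cup\big(\{0,1\}^\ell\times\mathcal R\big).$$

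View $U$ as an array with rows $s$ and columns $t$. We will see that the public message lies in the rows $\mathcal P$ and the columns $\mathcal R$. The rows $\mathcal S$ keep almost full entropy when Eve knows the rows $\mathcal P$. The columns $\mathcal R$ hold a small but linear number of bits. They meet every row, including rows that come after the key, so the chain rule does not show that they are harmless. We prove that restricting the key to the columns $\mathcal T$ makes them so.

> **Algorithm 1: Alice's encoding**
> 1. Compute $U\leftarrow X^{1:N}G_N$.
> 2. Send $F\leftarrow U[\mathcal H_{X|Y}]$ in the clear.
> 3. Return $K\leftarrow U[\mathcal K]$.

> **Algorithm 2: Bob's decoding**
> 1. Compute $\widehat U$ from $(F,Y^{1:N})$ by successive cancellation [4].
> 2. Return $\widehat K\leftarrow\widehat U[\mathcal K]$.

**Theorem 1.** *Fix a source with binary $X$ and finite $Y,Z$, an exponent $\beta\in(0,1/2)$, and a gap $\gamma>0$. For all sufficiently large $N$, we have $\mathcal K\subset\mathcal V_{X|Z}\setminus\mathcal H_{X|Y}$, and Algorithms 1 and 2 satisfy*
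$$|K|\ge N(\rho-\gamma),\qquad \mathbf P_e\le N\delta_N,\qquad \mathbf L+\mathbf U\le\delta_N.$$
*Their complexity is $O(N\log N)$. The set $\mathcal K$ is obtained with $O(N)$ arithmetic operations after a precomputation that does not depend on $N$.*

*Conversely, if $F$ is public, every key computed from $X^{1:N}$ with $\mathbf L+\mathbf U=o(N)$ has asymptotic rate at most $\rho$.*

*Proof.* See Section III-B. ∎

**Remark 1.** The key of [5] is also a subvector of $U[\mathcal V_{X|Z}\setminus\mathcal H_{X|Y}]$. The pad can be dropped here because the positions are selected with care. We make no claim about an arbitrary selection.

**Remark 2.** The proof gives Eve all of $U[\mathcal F]$. Alice may therefore publish $U[\mathcal F]$ and avoid computing $\mathcal H_{X|Y}$. The precomputation is exponential in $L$, and $L$ grows rapidly as $\gamma\to0$, so the result is asymptotic.

### B. Analysis of the scheme: proof of Theorem 1

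#### 1) Preliminary results

**Lemma 2.** *For every bit $X$ with side information $W$ and every $k\ge\xi^{-8}$, at least a fraction $H(X|W)-\xi$ of the words $t\in\{0,1\}^k$ satisfy $H_t^W\ge1-\xi$.*

*Proof.* See Appendix B. ∎

For pairs of nonnegative numbers, we write $\psi\sqsubseteq\psi'$ if
$$\psi(0)+\psi(1)\le\psi'(0)+\psi'(1)\quad\text{and}\quad|\psi(0)-\psi(1)|\le\psi'(0)-\psi'(1).$$
The next lemma is a standard consequence of the MacWilliams identity.

**Lemma 3.** *If $C$ is a binary linear code and $\psi_b\sqsubseteq\psi_b'$ at every coordinate $b$, then*
$$\sum_{g\in C}\prod_b\psi_b(g(b))\le\sum_{g\in C}\prod_b\psi'_b(g(b)).$$

*Proof.* The left side equals $|C^\perp|^{-1}\sum_{c\in C^\perp}\prod_b\big(\psi_b(0)+(-1)^{c(b)}\psi_b(1)\big)$. Each factor is bounded in absolute value by the corresponding factor for $\psi'$. ∎

Following the monomial description of polar codes [15], we associate with $t\in\{0,1\}^m$ the function $b\mapsto\prod_{i:t_i=1}b_i$, which is the indicator of $b\succeq t$. For $\mathcal J\subset\{0,1\}^m$, let $C(\mathcal J)$ be the binary code of length $M$ spanned by the monomials of $\mathcal J$. Let $\Lambda_{\mathcal J}(\theta)\triangleq\sum_{g\in C(\mathcal J)}\theta^{|g|}$ be its weight enumerator.

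**Lemma 4.** *Every word of $C(\mathcal T\cup\mathcal R)\setminus C(\mathcal R)$ has weight at least $M^\alpha$. Moreover, for large $N$,*
$$\Lambda_{\mathcal T\cup\mathcal R}(6\xi)\le M^3,\qquad \Lambda_{\mathcal R}\big(e^{-\tau/(2L)}\big)\le M^3.$$

*Proof.* See Appendix C. ∎

#### 2) Positions of the message and the key

Let $s\notin\mathcal P$. Its prefix of length $\ell_1$ has entropy below $\delta_{2^{\ell_1}}$ for Bob. By (3), the Bhattacharyya parameter of that prefix is at most $\sqrt{\delta_{2^{\ell_1}}}$. Each further digit at most doubles it, so $\mathsf B(T^s|T^{<s}Y^{1:L})\le\varepsilon$. By (4), $H^Y_{(s,t)}\le f_t(\varepsilon)<\delta_N$ for $t\notin\mathcal R$. Hence $\mathcal H_{X|Y}\subset\mathcal F$. Since $\mathcal S\cap\mathcal P=\emptyset$ and $\mathcal T\cap\mathcal R=\emptyset$, the set $\mathcal K$ is disjoint from $\mathcal F$.

For $(s,t)\in\mathcal K$, (3) gives $\mu_1(T^s|T^{<s}Z^{1:L})\le3\xi/2$. By (4), $H^Z_{(s,t)}\ge f_t(z_1)\ge1-\delta_N$. Hence $\mathcal K\subset\mathcal V_{X|Z}$.

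#### 3) Key rate

Consider the polarized bits of a block of length $2^{\ell_1}$. Give each of them, as side information, the preceding bits, the public message of that block, and Eve's observations. Their conditional entropies have average $\rho_{2^{\ell_1}}$. Polarizing them $\ell_2$ more times produces exactly the entropies that define $\mathcal S$. Lemma 2 and (6) give $|\mathcal S|/L\ge\rho-2\xi$.

For a uniform bit erased with probability $z$, the entropy at position $t$ is $f_t(z)$. We apply (1) to such sources at length $M$ and with exponent $\alpha$, noting that $2^{-M^\alpha}\le\delta_N$ for large $N$. The words of weight above $(1-\alpha)m$ form a vanishing fraction, so
$$|\mathcal T|/M\ge z_1-\varepsilon-o(1)\ge1-14\xi.$$
Therefore $|K|/N\ge\rho-16\xi\ge\rho-\gamma$.

#### 4) Reliability and complexity

Given the correct preceding bits, Bob errs at a position $i\notin\mathcal H_{X|Y}$ with probability at most $H_i^Y/2$. Hence $\mathbf P_e\le N\delta_N$. The transform and the decoder take $O(N\log N)$ operations [4]. The sets $\mathcal P$ and $\mathcal S$ do not depend on $N$. The values $f_t(\varepsilon)$ and $f_t(z_1)$ are computed along a binary tree with $M$ leaves.

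#### 5) Key uniformity and strong secrecy

For $s\in\mathcal S$, let $K_s\triangleq U[\{s\}\times\mathcal T]$. By the chain rule,
$$\mathbf L+\mathbf U=\sum_{s\in\mathcal S}\Big(|\mathcal T|-H\big(K_s\,\big|\,(K_{s'})_{s'<s}\,F\,Z^{1:N}\big)\Big).\tag{7}$$
Fix $s\in\mathcal S$.

We first reveal to Eve every parity of an inner block that she almost knows. For a subspace $A\subset\mathbb F_2^L$, let
$$E\triangleq\big(Z^{1:L},\,T[\mathcal P],\,T^{<s},\,(a\cdot T)_{a\in A}\big).$$
Start from $A=\{0\}$. As long as some $a\notin A$ satisfies $H(a\cdot T|E)\le\xi/L$, replace $A$ by the span of $A$ and $a$. There are at most $L$ steps, and each lowers $H(T^s|E)$ by at most $\xi/L$. At the end, $H(T^s|E)\ge1-2\xi$.

Let $q_0$ be the unit vector at position $s$, and set $\phi(a)\triangleq\mu_1(a\cdot T|E)$. By (3),
$$\phi(q_0)\le3\xi,\qquad \phi(a)\le1-\tau\quad\text{for all }a\notin A.\tag{8}$$
In addition, for every $a$,
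$$\phi(a)+\phi(a+q_0)\le1+\phi(q_0)\le1+3\xi.\tag{9}$$
To see the first inequality, let $T'$ be a conditionally independent copy of $T$ given $E$. Then $\phi(a)=\mathbb E(-1)^{a\cdot(T+T')}$, and it suffices to expand
$$\mathbb E\Big[\big(1-(-1)^{a\cdot(T+T')}\big)\big(1+(-1)^{q_0\cdot(T+T')}\big)\Big]\ge0.$$

Since $q_0\notin A$, we can choose $q_1,\dots,q_r$, with $r<L$, such that $q_0,\dots,q_r$ is a basis of a complement of $A$. Let $\mathbf E\triangleq(E_b)_b$ collect the copies of $E$ in the $M$ inner blocks, and let
$$\Phi\triangleq\Big(\bigoplus_{b\succeq t}q_i\cdot T_b\Big)_{t\in\mathcal R,\ 0\le i\le r}.$$
By (5) and linearity, $(\Phi,\mathbf E)$ determines $U[\mathcal F]$, $Z^{1:N}$ and $(K_{s'})_{s'<s}$. We may therefore bound the term of index $s$ in (7) by conditioning on $(\Phi,\mathbf E)$.

Let $\mathbb V$ be the $\ell^1$ distance between the law of $(K_s,\Phi,\mathbf E)$ and the law obtained when $K_s$ is replaced by an independent uniform string. We bound $\mathbb V$ by Fourier analysis, as is usual for small-bias arguments [16]. Given $\mathbf E$, the two laws have the same coefficient at every character that does not involve $K_s$. The second law has coefficient zero at all other characters. Those characters are
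$$(-1)^{\sum_b(g(b)q_0+h(b))\cdot T_b},\qquad h(b)\triangleq\sum_{i=1}^rh_i(b)q_i,$$
where $g\in C(\mathcal T\cup\mathcal R)\setminus C(\mathcal R)$ and $h_1,\dots,h_r\in C(\mathcal R)$. We apply the Cauchy–Schwarz inequality and Parseval's identity for each value of $\mathbf E$, and then average using Jensen's inequality. Since the pairs $(T_b,E_b)$ are independent, we obtain
$$\mathbb V^2\le\sum_{h_1,\dots,h_r}\ \sum_g\ \prod_b\phi\big(g(b)q_0+h(b)\big).\tag{10}$$

Fix $h_1,\dots,h_r$, and let $\Omega\triangleq\{b:h(b)\ne0\}$. We define a pair $\psi_b$ at each coordinate.

- For $b\notin\Omega$, let $\psi_b\triangleq(1,6\xi)$. By (8), the factor at $b$ in (10) is at most $2^{-g(b)}\psi_b(g(b))$.
- For $b\in\Omega$, neither $h(b)$ nor $h(b)+q_0$ lies in $A$. By (8) and (9), the pair $\big(\phi(h(b)),\phi(h(b)+q_0)\big)$ has entries at most $1-\tau$ and sum at most $1+3\xi$. Increase its entries, keeping each at most $1-\tau$, until the sum equals $1+3\xi$. Call the result $\psi_b$. Then $\psi_b\sqsubseteq(1-\tau,\ \tau+3\xi)$.

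We have
$$\begin{aligned}
\sum_g\prod_b\phi\big(g(b)q_0+h(b)\big)
&\overset{(a)}\le2^{-(M^\alpha-|\Omega|)^+}\sum_{g\in C(\mathcal T\cup\mathcal R)}\prod_b\psi_b(g(b))\\
&\overset{(b)}\le2^{-(M^\alpha-|\Omega|)^+}(1-\tau)^{|\Omega|}\,\Lambda_{\mathcal T\cup\mathcal R}(6\xi)\\
&\le e^{-\tau\max(M^\alpha,|\Omega|)}\,\Lambda_{\mathcal T\cup\mathcal R}(6\xi)\\
&\overset{(c)}\le e^{-\tau M^\alpha/2}\,\Lambda_{\mathcal T\cup\mathcal R}(6\xi)\prod_{i=1}^re^{-\tau|h_i|/(2L)}.
\end{aligned}$$
Here $(a)$ holds because, by Lemma 4, each $g$ in (10) has at least $M^\alpha-|\Omega|$ ones outside $\Omega$. Step $(b)$ uses Lemma 3 and then $\tau+3\xi\le6\xi(1-\tau)$. Step $(c)$ uses $\sum_i|h_i|\le L|\Omega|$.

Summing over $h_1,\dots,h_r$ and applying Lemma 4 gives
$$\mathbb V^2\le e^{-\tau M^\alpha/2}M^{3(L+1)}.\tag{11}$$

It remains to pass to entropies. For a law $p$ on $2^k$ points, with $k\le N$ and $u\triangleq2^{-k}$,
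$$k-H(p)\le\sum_{x:\,p(x)>u}p(x)\log_2\frac{p(x)}u\le(k+\log_2e)\sum_x(p(x)-u)^+\le N\|p-u\|_1.$$
The middle step splits $p(x)$ into $p(x)-u$ and $u$. Averaging over $(\Phi,\mathbf E)$ shows that the term of index $s$ in (7) is at most $N\mathbb V$. By (11),
$$\mathbf L+\mathbf U\le LN\,M^{3(L+1)/2}\,e^{-\tau M^\alpha/4}.$$
This is at most $\delta_N$ for large $N$, because $L$ and $\tau$ are fixed and $\alpha>\beta$.

#### 6) Converse

If $K$ is a function of $X^{1:N}$, then
$$|K|=\mathbf L+\mathbf U+H(K|FZ^{1:N})\le\mathbf L+\mathbf U+N\rho_N.$$
This completes the proof of Theorem 1. ∎

## IV. When Removing the Pad Increases the Rate

### A. Conditions for a gain

We say that the source has a *gain* if $\rho>\Delta^+$. For $j\ge1$, define
$$d_j\triangleq\mu_j(X|Z)-\mu_j(X|Y).$$

**Theorem 2.** *For every source with binary $X$ and finite $Y,Z$, we have $\rho\ge\Delta^+$, and the following hold.*

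1. *If some $d_j$ is nonzero and the first nonzero one is positive, then $\rho>\Delta$.*
2. *If there is no pair $i<j$ with $d_i>0>d_j$, then $\rho=\Delta^+$.*
3. *If $\mathsf B(X|Z)>\mathsf B(X|Y)$, then $\rho>0$.*
4. *If $\mathsf B(X|Z)\le1-\mu_1(X|Y)$, then $\rho=0$.*

*Proof.* See Section IV-B. ∎

Call an observation $W$ *flat* if $\sigma_W$ is almost surely constant, and *of erasure type* if $\sigma_W\in\{0,1\}$ almost surely. For uniform $X$, the outputs of a binary symmetric channel and of an erasure channel are the respective examples.

**Corollary 1.**

*(a) If $Y$ is of erasure type, there is a gain if and only if*
$$1-\mu_1(X|Z)<H(X|Y)<\mathsf B(X|Z).$$

*(b) If $Z$ is flat and $\Delta\ge0$, there is a gain if and only if $d_1>0$.*

*(c) If $Y$ is flat, or if $Z$ is of erasure type, there is no gain.*

*Proof.* For any observation, $\mu_j$ is nonincreasing in $j$ and $\mu_j^{1/j}$ is nondecreasing. The first sequence is constant for an observation of erasure type, and the second is constant for a flat one.

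In (a) and (b), it follows that $d_1\le0$ implies $d_j\le0$ for all $j$. Statement 2 then excludes a gain, whereas statement 1 gives $\rho>\Delta$ if $d_1>0$. This proves (b). In (a), we also have $\mathsf B(X|Y)=1-\mu_1(X|Y)=H(X|Y)$. Statements 3 and 4 then show that $\rho>0$ exactly when $H(X|Y)<\mathsf B(X|Z)$.

In (c), $d_i>0$ implies $d_j>0$ for all $j>i$, and statement 2 applies. ∎

**Corollary 2.** *Suppose that $H(X|Y)=H(X|Z)$ and that $\sigma_Y$ and $\sigma_Z$ have different laws. Then $\rho>0$ for at least one of the sources $(X,Y,Z)$ and $(X,Z,Y)$. It holds for $(X,Y,Z)$ if $Z$ is flat or $Y$ is of erasure type.*

*Proof.* A law on $[0,1]$ is determined by its moments, so some $d_j$ is nonzero. Exchanging $Y$ and $Z$ changes the sign of every $d_j$, so statement 1 applies to one of the two sources. In the two special cases, Corollary 1(c) rules out $(X,Z,Y)$. ∎

**Example 1.** Let $X$ be uniform. Let $Y$ be its output through an erasure channel with parameter $\eta$, and $Z$ its output through a binary symmetric channel with parameter $p$. By Corollary 1(a), there is a gain exactly when
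$$4p(1-p)<\eta<2\sqrt{p(1-p)}.$$
The two ranges without a gain are those in which the alignment conditions discussed in [12] apply. Lemma 5 below, with $k=1$, gives
$$\rho\ge\tfrac12\Big(2H_b(p)-H_b\big(2p(1-p)\big)-\eta^2\Big).$$
For $p=0.11$ and $\eta=0.49$, the padded scheme has rate $\Delta<0.010$, whereas $\rho>0.023$.

**Remark 3.** In Example 1, Bob's channel is more capable than Eve's when $\eta\le H_b(p)$ [17]. Every $Q$ with $Q\to X\to(Y,Z)$ then satisfies $I(Q;Y)-I(Q;Z)\le\Delta$, so the quantized scheme of [5, Theorem 4] does not recover the gain. The rate $\rho$ is bounded by the one-way secret-key capacity [2], and we do not claim that it reaches that capacity.

**Remark 4.** By Fano's inequality, $\rho>0$ implies that no decoder recovers $X^{1:N}$ from $(F,Z^{1:N})$ with vanishing error probability. In the setting of Corollary 2, the polar code designed for one of the two observations thus fails on the other even under optimal decoding.

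### B. Analysis of the rate: proof of Theorem 2

#### 1) Preliminary result

**Lemma 5.** *For every $k\ge0$ and $s_0\in\{0,1\}^k$,*
$$2^{-k}\sum_{s\ge s_0}\big(H_s^Z-H_s^Y\big)\ \le\ \rho\ \le\ \Delta+\max_{0\le x\le1}\sum_{j\ge1}c_jd_jx^j,$$
*where the first sum runs over words of length $k$.*

*Proof.* Let $\mathcal I$ be the set of positions whose prefix of length $k$ is at least $s_0$. Then
$$\begin{aligned}
N\rho_N&\ge H\big(U[\mathcal I]\,\big|\,U[\mathcal I^c]\,F\,Z^{1:N}\big)\\
&\ge H\big(U[\mathcal I]\,\big|\,U[\mathcal I^c]\,Z^{1:N}\big)-|\mathcal I\cap\mathcal H_{X|Y}|\\
&\overset{(a)}=N2^{-k}\sum_{s\ge s_0}\big(H_s^Z-H_s^Y\big)+o(N).
\end{aligned}$$
In $(a)$, the entropy is evaluated by (5) and the chain rule, and the cardinality by the limit (12) of Appendix A. This proves the lower bound.

For the upper bound, we use the usual device of exchanging the observations one at a time. Number the samples from $1$ to $N$, and let $O_i\triangleq(Z^{1:i-1},Y^{i+1:N})$. Given $X^i$, the pair $(Y^i,Z^i)$ is independent of $(X^{1:N},O_i)$. A telescoping sum therefore gives
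$$N\rho_N-H(X^{1:N}|FY^{1:N})=\sum_{i=1}^N\Big(H(X^i|FO_iZ^i)-H(X^i|FO_iY^i)\Big).$$
By the chain rule, $H(X^{1:N}|FY^{1:N})\le N\delta_N$.

Write $F=X^iv\oplus F'$, where $v$ is a fixed vector and $F'$ depends only on the other samples. If $v=0$, the $i$th summand equals $\Delta$, which is the value of the claimed bound at $x=0$. Otherwise, choose a coordinate $a$ with $v_a=1$ and put $D\triangleq F'_a$. Knowing $F$ is equivalent to knowing $X^i\oplus D$ and $F'\oplus Dv$.

Condition on $(F'\oplus Dv,O_i)$. The $i$th sample keeps its law, and $D$ is a bit independent of it, with some squared bias $x\in[0,1]$. For $W\in\{Y,Z\}$, the chain rule and (2) give
$$H(X|W,X\oplus D)=H(X|W)+H(D)-1+\sum_jc_j\,\mu_j(X|W)\,x^j.$$
The $i$th summand is thus an average of values of $\Delta+\sum_jc_jd_jx^j$. Dividing by $N$ and letting $N\to\infty$ completes the proof. ∎

#### 2) Lower bounds

Lemma 5 with $k=0$ gives $\rho\ge\Delta$, and clearly $\rho\ge0$.

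For statement 1, let $d_j>0$ be the first nonzero difference. Take for $s_0$ the word that follows $0^k$. Since a digit $0$ squares every moment,
$$\begin{aligned}
2^k(\rho-\Delta)&\ge H^Y_{0^k}-H^Z_{0^k}\\
&=\sum_{i\ge j}c_i\Big(\mu_i(X|Z)^{2^k}-\mu_i(X|Y)^{2^k}\Big)\\
&\ge c_j\,\mu_j(X|Z)^{2^k}-\mu_j(X|Y)^{2^k}.
\end{aligned}$$
The last expression is positive for large $k$.

For statement 3, take $s_0=1^k$, so that $2^k\rho\ge H^Z_{1^k}-H^Y_{1^k}$. By (4), $H^Y_{1^k}\le\mathsf B(X|Y)^{2^k}$. The bits before position $1^k$ determine $X^{1:2^k}$ up to complementation. Since $H_b(q)\ge2\min(q,1-q)$,
$$H^Z_{1^k}\ge\sum_{\mathbf x,\mathbf z}\min\Big(\prod_ip_{XZ}(x_i,z_i),\ \prod_ip_{XZ}(x_i\oplus1,z_i)\Big).$$
By Chernoff's theorem on binary hypothesis testing [18, Section 11.9], the $2^k$th root of the right side tends to
$$\inf_{0<\lambda<1}\sum_{x,z}p_{XZ}(x,z)^\lambda\,p_{XZ}(x\oplus1,z)^{1-\lambda}.$$
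This sum is convex in $\lambda$ and symmetric about $1/2$, so the infimum is $\mathsf B(X|Z)$. Hence $H^Z_{1^k}>H^Y_{1^k}$ for large $k$.

#### 3) Upper bounds

For statement 2, if no $d_j$ is positive, Lemma 5 gives $\rho\le\Delta$. Otherwise, let $j_0$ be the first index with $d_{j_0}>0$. The hypothesis gives $d_jx^j\le d_jx^{j_0}$ for every $j$ and every $x\in[0,1]$. By (2), $\sum_jc_jd_j=-\Delta$. Hence
$$\rho\le\max_{0\le x\le1}\,(1-x^{j_0})\Delta=\Delta^+.$$

For statement 4, (4) gives $H_i^Z\le H_i^Y$ at every position. Therefore $N\rho_N\le\sum_{i\notin\mathcal H_{X|Y}}H_i^Z\le N\delta_N$. ∎

## V. Conclusion

For a binary source with known statistics, the polar reconciliation message can be sent in the clear. A suitable subset of the remaining polarized bits is then a strongly secret key, at any rate below Eve's residual entropy rate $\rho$. This rate is never below that of the padded scheme, and it is strictly higher for the sources identified in Section IV.

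We have no closed form for $\rho$ when there is a gain, and Theorem 2 does not decide every source. It also remains open whether the key positions can be found in time polynomial in both $N$ and $1/\gamma$.

## Appendix A. Proof of Lemma 1

Let $t_1,t_2,\dots$ be independent fair bits. Set $H_n\triangleq H^Y_{t_1\cdots t_n}$, and let $J_n$ be the indicator of $t_1\cdots t_n\in\mathcal H^{(n)}$. The sequence $H_n$ is a bounded martingale, so it converges in $L^1$ to some $H_\infty$. Since $H_n\le J_n+\delta_N$, (1) gives
$$\mathbb E|J_n-H_n|\le\mathbb EJ_n-H(X|Y)+2\delta_N\to0.$$
Thus $J_n\to H_\infty$ in $L^1$, for every $\beta$. In particular, for each fixed word $s$ of length $k$,
$$\mathbb E[J_n\mid t_1\cdots t_k=s]\to H_s^Y.\tag{12}$$

Let $k\le n$. By (5), $U[\mathcal H^{(k)}\times\{0,1\}^{n-k}]$ is an invertible function of the public messages of $2^{n-k}$ independent blocks of length $2^k$. Given this vector and $Z^{1:N}$, the entropy of $X^{1:N}$ is $N\rho_{2^k}$. Adding or removing one conditioning bit changes an entropy by at most one, so
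$$|\rho_{2^n}-\rho_{2^k}|\le\mathbb E|J_n-J_k|.$$
The sequence is therefore Cauchy. The same inequality holds when the two lengths use different values of $\beta$, so the limit does not depend on $\beta$. ∎

## Appendix B. Proof of Lemma 2

Let $H_k$ be the entropy $H_t^W$ along a uniformly random word of length $k$, and let $g_k\triangleq\mathbb E[H_k(1-H_k)]$. By (2) and (3), one polarization step moves an entropy $H$ up or down, with equal probability, by
$$\sum_jc_j(\mu_j-\mu_j^2)\ge c_1\mu_1(1-\mu_1)\ge\tfrac12(1-H)H^2\ge\tfrac12\big(H(1-H)\big)^2.$$
Hence $g_k-g_{k+1}=\mathbb E(H_{k+1}-H_k)^2\ge g_k^4/4$. Since $g_0\le1/4$ and $g_k$ is nonincreasing, $kg_k^4\le1$. For $k\ge\xi^{-8}$ we get $g_k\le\xi^2$, and
$$\mathbb P[H_k\ge1-\xi]\ge\mathbb EH_k-\mathbb E\big[H_k\mathbf 1\{H_k<1-\xi\}\big]\ge H(X|W)-\frac{g_k}{\xi}\ge H(X|W)-\xi.\qquad∎$$

## Appendix C. Proof of Lemma 4

The maps $f_0$ and $f_1$ are increasing and $f_1\le f_0$. Every set of the form $\{t:f_t(z)\ge c\}$ is therefore decreasing. For $z\in(0,1)$, define the decreasing subsets of $\{0,1\}^m$
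$$\mathcal G(z)\triangleq\{t:f_t(z)\ge1-e^{-m}\},\qquad \mathcal B\triangleq\{t:|t|\le\alpha m\}.$$

### A. Separation of two erasure processes

**Lemma 6.** *Let $\kappa\ge8$, $0<\kappa\varepsilon\le z<1$, $m\ge7$, and $w_0\triangleq\lceil24m/\kappa\rceil$. If $t\notin\mathcal G(z)$ and $|t|\ge w_0$, then $f_t(\varepsilon)\le2^{-2^{|t|-w_0}}$.*

*Proof.* Along the prefixes $t'$ of $t$, follow the two quantities
$$u\triangleq-\ln(1-f_{t'}(z)),\qquad v\triangleq-\ln(1-f_{t'}(\varepsilon)).$$
A digit $0$ doubles both. A digit $1$ applies to both the map $\chi(u)\triangleq u-\ln(1+y)$, where $y=1-e^{-u}$. From $\frac u{1+u}\le y\le\frac{2u}{2+u}$ and $\frac y{1+y}\le\ln(1+y)\le y$, we get
$$\frac{u^2}{u+2}\le\chi(u)\le\frac{u^2}{u+1/2}.$$

Each step lowers $u$ by at most $\ln2$, and the final value of $u$ is less than $m$. Hence $u+2\le m+m\ln2+2\le2m$ throughout.

Let $\lambda\triangleq u/v$. Initially $\lambda\ge\kappa\ge8$, because $1-z\le(1-\varepsilon)^\kappa$. A digit $0$ leaves $\lambda$ unchanged. A digit $1$ replaces it by at least
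$$\lambda\,\frac{u+\lambda/2}{u+2}=\lambda+\frac{\lambda(\lambda/2-2)}{u+2}\ge\lambda+\frac{\lambda^2}{8m}.$$
So $x\triangleq\lambda/(8m)$ never decreases, and each digit $1$ replaces it by at least $x+x^2$.

While $x\le2$, each digit $1$ lowers $1/x$ by at least $1/(1+x)\ge1/3$. Initially $1/x\le8m/\kappa$, so $x>2$ after $w_0$ ones. Each later digit $1$ at least squares $x$. At the end, $x\ge2^{2^{|t|-w_0}}$ and
$$f_t(\varepsilon)\le v=\frac{u}{8mx}\le\frac1x.\qquad∎$$

### B. A weight enumerator bound

Let $\vartheta(z)\triangleq(1-z)/(1+z)$.

**Lemma 7.** *Fix $z\in(0,1)$ and $0<\theta<\vartheta(z)$. For large $m$, $\Lambda_{\mathcal G(z)\cup\mathcal B}(\theta)\le M^3$.*

*Proof.* We first show by induction on $m$ that, for all $\mathcal J\subset\{0,1\}^m$ and $z\in(0,1)$,
$$\Lambda_{\mathcal J}(\vartheta(z))\le\prod_{t\in\mathcal J}\big(2-f_t(z)\big).\tag{13}$$
For $m=0$, this follows from $1+\vartheta(z)\le2-z$.

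For $m\ge1$, let $\mathcal J_a\triangleq\{t':(a,t')\in\mathcal J\}$ for $a\in\{0,1\}$, and write $\vartheta=\vartheta(z)$. A word of $C(\mathcal J)$ has the form $(g_0,g_0+g_1)$ with $g_a\in C(\mathcal J_a)$. Fix $g_1$. As a function of $g_0(b)$, coordinate $b$ contributes the pair $(1,\vartheta^2)$ if $g_1(b)=0$, and the pair $(\vartheta,\vartheta)$ otherwise. Since $(\vartheta,\vartheta)\sqsubseteq\frac{2\vartheta}{1+\vartheta^2}(1,\vartheta^2)$, Lemma 3 gives
$$\Lambda_{\mathcal J}(\vartheta)\le\Lambda_{\mathcal J_0}(\vartheta^2)\,\Lambda_{\mathcal J_1}\Big(\frac{2\vartheta}{1+\vartheta^2}\Big).$$
Direct computation shows that $\vartheta^2\le\vartheta(f_0(z))$ and $2\vartheta/(1+\vartheta^2)=\vartheta(f_1(z))$. This proves (13).

Write $\mathcal G=\mathcal G(z)$. By (13), $\Lambda_{\mathcal G}(\vartheta)\le(1+e^{-m})^M\le e$. Since $(\vartheta,1)\sqsubseteq(1,\vartheta)$, Lemma 3 extends this bound to every coset:
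$$\sum_{g\in g^*+C(\mathcal G)}\vartheta^{|g|}\le e\quad\text{for all }g^*.\tag{14}$$

We next count the cosets of $C(\mathcal G)$ that contain a word $g\in C(\mathcal G\cup\mathcal B)$ of weight $w$. Let $\nu\triangleq|\mathcal B|/M$, so that $\nu\le2^{-(1-H_b(\alpha))m}$. For $a\in\{0,1\}^m$, let $g^a(b)\triangleq g(b\oplus a)$. Averaged over $a$, the number of ones of $g^a$ on $\mathcal B$ is $\nu w$. Choose $a$ for which it is at most $\nu w$, and label $g$ by $a$ and the restriction of $g^a$ to $\mathcal B$. There are at most $M(M+1)^{\nu w}$ labels.

Suppose that $g$ and $\tilde g$ have the same label. Codes spanned by decreasing sets are invariant under translations, so $(g+\tilde g)^a$ belongs to $C(\mathcal G\cup\mathcal B)$. It also vanishes on $\mathcal B$. The coefficient of the monomial $t$ in a Boolean function is the sum of its values at the points $b\preceq t$. All coefficients of $(g+\tilde g)^a$ indexed by $\mathcal B$ are therefore zero, and $(g+\tilde g)^a\in C(\mathcal G)$. Translating back gives $g+\tilde g\in C(\mathcal G)$.

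The words of weight $w$ thus lie in at most $M(M+1)^{\nu w}$ cosets. By (14),
$$\Lambda_{\mathcal G\cup\mathcal B}(\theta)\le eM\sum_{w=0}^M\Big((M+1)^\nu\,\frac\theta\vartheta\Big)^w.$$
Since $\alpha<1/2$, we have $(M+1)^\nu\to1$. For large $m$, the right side is at most $eM(M+1)\le M^3$. ∎

### C. Completion of the proof

Let $g\in C(\mathcal T\cup\mathcal R)\setminus C(\mathcal R)$. It contains a monomial $t'\in\mathcal T$. Choose $t\succeq t'$ maximal among the monomials of $g$. Since $\mathcal R$ is decreasing and $t'\notin\mathcal R$, we have $t\notin\mathcal R$, so $t\in\mathcal T$. Every assignment of the $m-|t|$ variables outside $t$ leaves the coefficient of $t$ equal to one, and hence leaves a nonzero function. Therefore $|g|\ge2^{m-|t|}\ge M^\alpha$.

Next, let $t\notin\mathcal G(z_0)\cup\mathcal B$. By the choice of $\kappa$,
$$|t|-w_0\ge\tfrac12(\alpha+\beta)m-1>\beta(m+\ell)$$
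for large $m$. Lemma 6 applies by (6), and it gives $f_t(\varepsilon)<\delta_N$. Hence $\mathcal R\subset\mathcal G(z_0)\cup\mathcal B$. Since $z_0\le z_1$, and $\delta_N\le e^{-m}$ for large $m$, we also have $\mathcal T\cup\mathcal R\subset\mathcal G(z_1)\cup\mathcal B$.

Finally, $6\xi<\vartheta(z_1)$, and
$$e^{-\tau/(2L)}=e^{-4z_0}<\frac1{1+4z_0}\le\vartheta(z_0).$$
Lemma 7, applied at $z_1$ and at $z_0$, gives the two enumerator bounds. ∎
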